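# FINITE-SHOT QUANTUM FEDERATED LEARNING: REWEIGHTED MEASUREMENTS AND NEAR-OPTIMAL ROUND COMPLEXITY UNDER PARTIAL PARTICIPATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many communication rounds heterogeneous clients need to train a variational quantum circuit to an $\epsilon$-stationary point. Existing nonconvex guarantees for quantum federated learning require order $\epsilon^{-2}$ rounds or more, however many shots are available. For circuits with bounded gate generators and a sufficiently large polynomial shot budget, we show that the minimax number of rounds is

$$
\widetilde\Theta\left(\frac{\sqrt d\,\Delta}{\epsilon}\Big(1+\frac1m\min\Big\{K,\frac{\zeta^2}{\epsilon^2}\Big\}\Big)\right).
$$

Here $d$ is the number of parameters, $\Delta$ is the initial gap, $\zeta$ is the heterogeneity, and $m$ of $K$ clients participate in each round. At the circuit level, one randomly shifted loss measurement gives an unbiased estimate of the loss throughout a ball whose radius does not depend on $\epsilon$. At the optimization level, the server reweights such measurements to take many steps without communicating. No gradient oracle is assumed, and the upper bound covers cross-entropy losses. The lower bound allows randomized protocols, adaptive local measurements and messages of any length. It applies once $d$, $\zeta/\epsilon$ and $\sqrt d\Delta/\epsilon$ exceed polylogarithmic thresholds.

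## 1 INTRODUCTION

A measurement of a variational circuit carries information about a whole region of parameter space. Gradient-based quantum federated learning (QFL) uses each measurement at a single point. A client that wants to move further must measure again along its own trajectory. When clients hold different data, these trajectories separate, and the server has to synchronize them often.

Anonymous (2027) analyzes this process for proximal local SGD with finite-shot gradients. The main results, Theorems 3.11 and 3.15 there, give nonconvex stationarity under full and partial participation. They assume a smooth objective and an unbiased gradient oracle with bounded second moment. Their optimization term decays like $1/T$ in the number of rounds $T$. The same holds for the QFL analysis of Ngo et al. (2026) and for the variance-reduced federated methods of Cheng et al. (2024). We ask whether *the circuit itself permits a faster rate, and what the fastest rate is*.

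Bounded gate generators make the loss band-limited. We use this to turn a measurement near $\boldsymbol\theta$ into a random function $R$, called a *record*, with

$$\mathbb E R(\mathbf u)=F_k(\boldsymbol\theta+\mathbf u)\qquad\text{for all }\|\mathbf u\|\le r,\quad r\asymp d^{-1/2}.$$

Clients upload records and take no local steps, so there is no client drift. The server can travel a distance $r$ before it needs new measurements. It thereby lowers the objective by order $\epsilon r$, whereas one gradient step on a $\beta$-smooth objective guarantees order $\epsilon^2/\beta$.

This paper makes four contributions.

- **A quadratically faster rate.** Under full participation, $O(1+\sqrt d\Delta/\epsilon)$ rounds and polynomially many shots suffice for arbitrary heterogeneity. The optimization term in the squared gradient norm is $d\Delta^2/T^2$ (Theorem 3.10).
- **Guarantees derived from the circuit.** Smoothness, unbiasedness and moment bounds are proved. Binary and multiclass cross-entropy cost only logarithmic factors (Corollary 3.12).
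- **Uniform control of client sampling.** The sampling error over the whole ball has the same order as the standard bound at one point. This gives the partial-participation rate (Theorem 3.11).
- **A matching lower bound.** The joint dependence on $d,\Delta,\epsilon,\zeta,K,m$ is optimal up to logarithms. The hard instances are quantum circuits with their actual measurement statistics (Theorem 4.1).

The improvement comes from a new protocol for the same learning problem. It does not apply to arbitrary smooth objectives. Table 1 compares the guarantees.

**Table 1:** Rounds needed for $\mathbb E\|\nabla F\|^2\le\epsilon^2$, in the units of Section 3.1. Each participating client has a budget of $S$ shots per round, and $c_m=\frac{K-m}{m(K-1)}$. Earlier bounds are shown with tuned stepsizes, no hardware bias, and the parameter-shift variance $d^2/S$. The smoothness constant $\beta$ equals $d$ in the worst case.

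| Work | Rounds | Access to the objective |
|---|---|---|
| Anonymous (2027) | $\frac{\beta\Delta}{\epsilon^2}\big(1+\frac\zeta\epsilon+\frac{c_m\zeta^2}{\epsilon^2}+\frac{d^2}{S\epsilon^2}\big)$ | Gradient oracle |
| Ngo et al. (2026), Theorem 1 | $\frac{\beta\Delta}{\epsilon^2}\big(1+\frac{\zeta^2}{m\epsilon^2}+\frac{d^2}{mS\epsilon^2}\big)$ | Gradient oracle |
| Cheng et al. (2024), SCAFFOLD-M | $\frac{\beta\Delta}{\epsilon^2}\big(1+\frac{K^{2/3}}m+\frac{d^2}{mS\epsilon^2}\big)$ | Gradient oracle |
| Cheng et al. (2024), SCAFFOLD-M-VR | $\frac{\beta\Delta}{\epsilon^2}\big(1+\frac{\sqrt K}m\big)$ plus noise terms | Gradient oracle with reusable noise |
| **Theorem 3.11** | $\widetilde O\Big(\min\big\{\frac{\sqrt d\Delta}\epsilon,\frac{\beta\Delta}{\epsilon^2}\big\}\big(1+\min\{\frac{c_m\zeta^2}{\epsilon^2},\frac Km\}+\frac{d^2}{mS\epsilon^2}\big)\Big)$ | **Shots only** |
| **Theorem 4.1** | $\widetilde\Omega\Big(\frac{\sqrt d\Delta}\epsilon\big(1+\frac1m\min\{K,\frac{\zeta^2}{\epsilon^2}\}\big)\Big)$ | **Any shot-based protocol** |

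## 2 PRELIMINARIES

Client $k\in\{1,\dots,K\}$ holds finitely many examples $(\mathbf z,y)$. Its objective $F_k(\boldsymbol\theta)$ is the average of $\mathcal L(\mathbf f_{\boldsymbol\theta}(\mathbf z),y)$ over them, where $\mathbf f_{\boldsymbol\theta}$ is the vector of circuit readouts and $\boldsymbol\theta\in\mathbb R^d$. The global objective is $F=\sum_kp_kF_k$ for a probability vector $p$. Given $\Delta>0$ with $F(\boldsymbol\theta^{(0)})-\inf F\le\Delta$, we seek an output with

$$\mathbb E\|\nabla F(\widehat{\boldsymbol\theta})\|^2\le\epsilon^2 .\tag{1}$$

The measure $\mathcal G_T$ of Anonymous (2027) is the left side of (1) for a randomly selected iterate.

A *protocol* proceeds in rounds. In each round the server sends classical messages to the participating clients. Each of them runs the circuit on its own examples, at parameters it may choose adaptively, and returns a classical message. A *shot* is one run followed by the measurement of a readout observable. The circuit is accessible only through shots. All parties may keep state and share randomness.

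Norms are Euclidean unless indicated. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 3 QUANTUM FEDERATED LEARNING

We first construct records from circuit measurements and then use them in a federated protocol. Proofs are in Appendices B and C.

### 3.1 LOCAL VARIATIONAL QUANTUM CLASSIFIER

**Assumption 3.1 (Bounded generators).** *The circuit consists of a data encoding, fixed unitaries, and gates $e^{-i\theta_jG_j}$, $j=1,\dots,d$, with Hermitian $G_j$ and $\|G_j\|\le G_{\max}$.*

This is Assumption B.2 of Anonymous (2027). It includes Pauli rotations.

**Assumption 3.2 (Loss of finite order).** *The loss has order $Q$ and range $A$: some randomized statistic of the label and at most $Q$ shots at $(\boldsymbol\theta,\mathbf z)$ takes values in $[-A,A]$ and has mean $\mathcal L(\mathbf f_{\boldsymbol\theta}(\mathbf z),y)$.*

Linear losses have order 1 and the squared loss has order 2. A *probe* at $\boldsymbol\theta$ evaluates this statistic on a uniformly random local example, so its mean is $F_k(\boldsymbol\theta)$. Each participating client may make $S$ probes per round.

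**Units.** Put $\Lambda=2QG_{\max}$ and replace $F_k(\boldsymbol\theta)$ by $F_k(\boldsymbol\theta/\Lambda)/A$. This divides gradients by $A\Lambda$ and objective gaps by $A$. We may thus assume $A=\Lambda=1$ and $\Delta\le2$. Pauli rotations with a Pauli readout and the loss $\pm f$ need no rescaling.

Call a vector-valued function *band-limited* if it is a finite sum of terms $\mathbf c_{\boldsymbol\omega}e^{i\langle\boldsymbol\omega,\boldsymbol\theta\rangle}$ with $\boldsymbol\omega\in[-1,1]^d$.

**Lemma 3.3 (Band limitation).** *Each $F_k$ is band-limited. If $\mathbf g$ is real and band-limited, each partial derivative of $\mathbf g$, of any order, has norm at most $\sup\|\mathbf g\|$. In particular, $\|\nabla F_k\|\le\sqrt d$ and $F_k$ is $d$-smooth.*

Below, $\beta\in(0,d]$ is any known smoothness constant of $F$. The choice $\beta=d$ is always valid.

**Lemma 3.4 (Records).** *There are absolute constants $C_0,C_1\ge1$ with the following property for $r=1/(2C_0\sqrt d)$. From one probe at a randomly shifted point $\boldsymbol\theta+\mathbf s$, client $k$ obtains an explicit smooth random function $R$ such that, for all $\|\mathbf u\|,\|\mathbf u'\|\le r$,*

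$$\mathbb ER(\mathbf u)=F_k(\boldsymbol\theta+\mathbf u),\qquad \mathbb E\nabla R(\mathbf u)=\nabla F_k(\boldsymbol\theta+\mathbf u),$$

$$\mathbb E\|\nabla R(\mathbf u)\|^2\le C_1d^2,\qquad \mathbb E\|\nabla R(\mathbf u)-\nabla R(\mathbf u')\|^2\le C_1d^3\|\mathbf u-\mathbf u'\|^2 .$$

*With shared randomness, transmitting $R$ requires only the outcome of the probe.*

The variance $O(d^2)$ per probe matches the standard parameter-shift bound at a single point. A record has this accuracy at any point of the ball, and the point can be chosen after the measurement has been uploaded.

**Proposition 3.5 (Cross-entropy).** *Consider binary cross-entropy with probabilities $(1\pm af)/2$, where $|f|\le1$ is a Pauli readout and $a\in(0,1)$ is fixed, or softmax cross-entropy with a fixed affine head. For every $\delta\in(0,1/2)$, the loss is within $\delta$, in $C^1$ norm as a function of the readouts, of a loss of order $O(\log^2(1/\delta))$ and range $O(\log(1/\delta))$. The constants depend on $a$, or on the head and the observables.*

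### 3.2 CONVERGENCE ANALYSIS

The argument has three parts: a uniform bound on client-sampling error, a descent bound for the server's steps, and a count of the rounds needed to collect enough records. The next two assumptions are used only for partial participation.

**Assumption 3.6 (Heterogeneity).** *For all $\boldsymbol\theta$, $\sum_kp_k\|\nabla F_k(\boldsymbol\theta)-\nabla F(\boldsymbol\theta)\|^2\le\zeta^2$.*

**Assumption 3.7 (Partial participation).** *We have $K\ge2$ and $p_k=1/K$. The participants in each round form a fresh, uniformly random set of $m$ clients.*

**The protocol.** Fix $0<\epsilon\le\sqrt d$ and set

$$\rho_0=\frac\epsilon{8\beta},\quad I=\Big\lceil\frac r{\rho_0}\Big\rceil,\quad \rho=\frac{\max\{r,\rho_0\}}I,\quad b=\Big\lceil\frac{2^{11}C_1d^2}{I\epsilon^2}\Big\rceil,\quad N=2Ib,\quad P=\Big\lceil\frac{16\Delta}{I\rho\epsilon}\Big\rceil .$$

Then $\rho\le\rho_0$, $(I-1)\rho\le r$, and

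$$N\le\frac{Cd^2}{\epsilon^2},\qquad P\le C\Big(1+\min\Big\{\frac{\sqrt d\Delta}\epsilon,\frac{\beta\Delta}{\epsilon^2}\Big\}\Big).\tag{2}$$

The protocol runs $P$ phases, starting from the anchor $\boldsymbol\theta=\boldsymbol\theta^{(0)}$. Each phase has three steps.

1. For $w$ rounds, every participant uploads $S$ independent records at $\boldsymbol\theta$. The server fixes a probability vector $\widehat p$ that depends only on who participated. The choices of $w$ and $\widehat p$ are given in Appendix C.3.
2. To *draw* a record, the server samples $k\sim\widehat p$ and takes the next unused record of client $k$. It sets $\mathbf u_0=\mathbf 0$ and lets $\mathbf v_0$ be the mean of $\nabla R(\mathbf 0)$ over $Ib$ draws. It then computes $\mathbf u_1,\dots,\mathbf u_I$ and $\mathbf v_1,\dots,\mathbf v_{I-1}$ from
$$\mathbf u_{i+1}=\mathbf u_i-\rho\frac{\mathbf v_i}{\|\mathbf v_i\|},\qquad \mathbf v_{i+1}=\mathbf v_i+\frac1b\sum_{b\text{ new draws}}\big[\nabla R(\mathbf u_{i+1})-\nabla R(\mathbf u_i)\big],$$
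with $\mathbf 0/0=\mathbf 0$. This is the SPIDER recursion of Fang et al. (2018), applied to records.
3. The next anchor is $\boldsymbol\theta+\mathbf u_I$.

At the end, the server considers all $PI$ points $\boldsymbol\theta+\mathbf u_i$ with $i<I$. It outputs a uniformly random one among those whose $\|\mathbf v_i\|$ is at most twice the average. If a draw ever finds no unused record, it stops and outputs $\boldsymbol\theta^{(0)}$.

Write $\widehat F=\sum_k\widehat p_kF_k$. The server's iterates depend on the sampled clients, so $\nabla\widehat F-\nabla F$ must be controlled on the whole ball.

**Lemma 3.8 (Uniform client-sampling error).** *Under Assumptions 3.1, 3.2, 3.6 and 3.7, let $n_k$ count the participations of client $k$ in $w$ rounds, and let $\widehat p_k=n_k/(mw)$. For every fixed $\boldsymbol\theta$,*

$$\mathbb E\sup_{\|\mathbf u\|\le r}\|\nabla\widehat F(\boldsymbol\theta+\mathbf u)-\nabla F(\boldsymbol\theta+\mathbf u)\|^2\le\frac{e^2c_m\zeta^2}w .\tag{3}$$

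**Lemma 3.9 (Server descent).** *Suppose that every client supplies an unlimited sequence of records in each phase, and that the left side of (3) is at most $(\epsilon/32)^2$. Then $\mathbb E\|\nabla F(\widehat{\boldsymbol\theta})\|^2\le\epsilon^2/4$.*

**Nonconvex stationarity under full participation.** Let $\ell=\log(2K\sqrt d/\epsilon)$.

**Theorem 3.10 (Full participation).** *Suppose Assumptions 3.1 and 3.2 hold, all clients participate, and $S\ge C\ell$. For arbitrary weights and arbitrary heterogeneity, the protocol achieves (1) in*

$$T\le C\Big(1+\min\Big\{\frac{\sqrt d\Delta}\epsilon,\frac{\beta\Delta}{\epsilon^2}\Big\}\Big)\Big(1+\frac{d^2\max_kp_k}{S\epsilon^2}\Big)$$

*rounds.*

**Partial client participation.** In each phase the server either averages enough sampled clients or waits until it has heard from all of them, whichever is cheaper.

**Theorem 3.11 (Partial participation).** *Suppose Assumptions 3.1, 3.2, 3.6 and 3.7 hold and $S\ge C\ell$. The protocol achieves (1) in*

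$$T\le C\Big(1+\min\Big\{\frac{\sqrt d\Delta}\epsilon,\frac{\beta\Delta}{\epsilon^2}\Big\}\Big)\Big(1+\min\Big\{\frac{c_m\zeta^2}{\epsilon^2},\frac{K\ell}m\Big\}+\frac{d^2}{mS\epsilon^2}\Big)\tag{4}$$

*rounds.*

**Corollary 3.12 (Cross-entropy).** *Fix $G_{\max}$ and a loss from Proposition 3.5. In the original units, Theorems 3.10 and 3.11 hold with first factor $1+\sqrt d\Delta/\epsilon$, up to factors polylogarithmic in $2d/\epsilon$ in the rounds and shots.*

**Remark 3.13 (Size of the improvement).** Up to constants, the second factor in (4) is no larger than the corresponding factor for Anonymous (2027) in Table 1. It has no drift term $\zeta/\epsilon$, and its shot term is smaller by a factor $m$. At $\beta=d$, which is attained by $\cos(\theta_1+\dots+\theta_d)$, the leading factor improves by $\sqrt d/\epsilon$. For example, take fixed $d,\Delta,\zeta>0$ and ample shots. The earlier theorems give $\epsilon^{-3}$ rounds for $m=K$ and $\epsilon^{-3}+\epsilon^{-4}/K$ rounds for $m=K/2$. Bound (4) gives $\widetilde O(\epsilon^{-1})$ in both cases.

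## 4 LOWER BOUND

**Theorem 4.1 (Round lower bound).** *Let $K\ge2$, $1\le m\le K$, $S\ge1$, $0<\Delta\le1$ and $0<\epsilon\le\zeta\le\sqrt d$. Let $n$ be the least odd integer above $C\log(2KS\sqrt d/\epsilon)$, for a sufficiently large $C$. Suppose that $d>n$ and $n^4\epsilon\le\min\{\zeta,\sqrt d\Delta\}$. Consider any protocol under Assumption 3.7 with at most $S$ shots per participant per round and*

$$T\le\frac{c\sqrt d\,\Delta}{n^3\epsilon}\Big(1+\frac1m\min\Big\{K,\frac{\zeta^2}{n^8\epsilon^2}\Big\}\Big)\tag{5}$$

*rounds. There is an instance with $G_{\max}=1/2$, a Pauli readout, the loss $\mathcal L=f$, heterogeneity at most $\zeta$ and $\sup F-\inf F\le\Delta$, on which*

$$\mathbb P\big(\|\nabla F(\widehat{\boldsymbol\theta})\|\ge2\epsilon\big)\ge\tfrac12 .$$

Since $c_m\le1/m$, bounds (4) and (5) agree up to logarithms whenever $S\ge C\ell+d^2/(m\epsilon^2)$ and $S$ is polynomial in $K,d,1/\epsilon$. This proves the rate in the abstract.

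The hard objective, built in Appendix D, contains a chain of wide rooms joined by narrow corridors. In each room every client sees a noisy signpost to the exit, and about $\min\{K,\zeta^2/\epsilon^2\}$ signposts must be combined to find it. The objective is periodic, so it necessarily has maxima and saddles as well as minima. All of them must be hidden. We measure distance by a coordinatewise median, which lets us confine every approximate stationary point to the end of the chain.

## 5 CONCLUSION

Reweighting circuit measurements reduces the leading round complexity of nonconvex QFL from $\beta\Delta/\epsilon^2$ to $\sqrt d\Delta/\epsilon$. Client sampling multiplies this by $1+\min\{K,\zeta^2/\epsilon^2\}/m$. In the range of Theorem 4.1, no protocol with polynomially many shots can improve the product by more than logarithmic factors.

The results have several limits. Clients upload $S$ outcomes per round instead of $d$ coordinates, and we claim no optimality for shots or bits and no privacy guarantee. All trainable parameters belong to the circuit, and hardware bias is not modeled. The lower bound uses generators with many eigenvalues. Whether it holds when each parameter controls a single Pauli rotation remains open. We report no experiments and have not optimized constants.

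## A RELATED WORK

**Federated optimization.** Patel et al. (2022) and Cheng et al. (2024) obtain order $\epsilon^{-2}$ rounds for smooth nonconvex objectives. The former also prove lower bounds of that order for zero-respecting methods. Those bounds concern general smooth functions and do not conflict with Theorem 3.10. Exact derivatives of order $q$ give $\epsilon^{-(q+1)/q}$ iterations (Birgin et al., 2017), at the price of tensors with $d^q$ entries. Records reach the exponent 1 with polynomially many noisy measurements.

**Quantum federated learning.** Anonymous (2027) supplies our problem setting and uses the finite-population factor $c_m$ at client endpoints. Shaon et al. (2026), Ngo et al. (2026) and Emori et al. (2026) also analyze gradient-type updates for nonconvex QFL. The last two treat device noise, which we do not.

**Circuit surrogates and reweighting.** Alternating between measuring a local model and descending on it classically is due to Koczor and Benjamin (2022), whose model is a truncated expansion. Lerch et al. (2024) study surrogates for landscape patches. Products of signed sampling weights appear in Koczor et al. (2024), and shift rules based on band limitation in Theis (2023) and Banchi et al. (2025). The closest optimization idea is ReSQue (Carmon et al., 2023), which reweights queries to minimize a Gaussian-smoothed convex function in a ball. Arjevani et al. (2020) obtain variance reduction without shared noise by using stochastic Hessians. Unbiased estimation for polynomial circuit losses appears in Sweke et al. (2020). Proposition 3.5 uses standard constructions from the literature on Bernoulli factories, which begins with Keane and O'Brien (1994).

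**Lower bounds.** Hidden paths are used by Vavasis (1993) and Bubeck and Mikulincer (2020). Hollender and Zampetakis (2023) hide the stationary points of a periodic function. Splitting a chain among machines follows Arjevani and Shamir (2015). Zhou et al. (2025) study parallel rounds for a single smooth objective.

**Position of this paper.** To our knowledge, the round bounds (4) and (5) are new. The main additions to the ideas above are the moment bounds for records, the uniform sampling bound, and the median construction with noisy signposts.

## B ADDITIONAL DETAILS ON VARIATIONAL QUANTUM CLASSIFIERS

### B.1 Band Limitation

*Proof of Lemma 3.3.* Expand each gate in the spectral projectors of its generator. Every Born probability becomes a finite sum of exponentials $e^{i\langle\boldsymbol\omega,\boldsymbol\theta\rangle}$, in which $\omega_j$ is a difference of two eigenvalues of $G_j$. The mean of a statistic of $Q$ shots is a polynomial of degree at most $Q$ in these probabilities. Its frequencies therefore satisfy $|\omega_j|\le2QG_{\max}=\Lambda=1$.

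Bernstein's inequality states that an entire function $g$ of exponential type at most 1, bounded on $\mathbb R$, satisfies $\sup_{\mathbb R}|g'|\le\sup_{\mathbb R}|g|$ (Boas, 1954, Chapter 11). Apply it to $t\mapsto\langle\mathbf g(\boldsymbol\theta+t\mathbf e_j),\mathbf v\rangle$ for each unit vector $\mathbf v$, and iterate. Since $|F_k|\le1$, all entries of its gradient and Hessian are at most 1 in absolute value. □

### B.2 Records

*Proof of Lemma 3.4.* The de la Vallée Poussin kernel $V(x)=(\cos x-\cos2x)/(\pi x^2)$ satisfies

$$\int V(x)e^{i\omega x}dx=(2-|\omega|)_+-(1-|\omega|)_+=1\qquad(|\omega|\le1).$$

Also $|V'(x)|+|V''(x)|\le C/(1+x^2)$. Define $a(u,s)=\pi(1+s^2)[V(s-u)-V(s)]$. For some $C_0\ge1$, all $s$ and all $|u|\le1$,

$$|a|\le C_0|u|,\qquad|\partial_ua|\le C_0,\qquad|\partial_u^2a|\le C_0 .$$

If $s$ is standard Cauchy, then $\mathbb E[a(u,s)e^{i\omega s}]=e^{i\omega u}-1$ for $|\omega|\le1$.

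Put each $j$ in a set $\mathcal J$ independently with probability $1/(d+1)$. For $j\in\mathcal J$, draw an independent Cauchy $s_j$ and set $W_j=(d+1)a(u_j,s_j)$. For $j\notin\mathcal J$, set $s_j=0$ and $W_j=1+1/d$. Let $Y\in[-1,1]$ be a probe at $\boldsymbol\theta+\mathbf s$, and define

$$R(\mathbf u)=Y\,W(\mathbf u),\qquad W=\prod_jW_j .$$

We have $\mathbb E[W_je^{i\omega s_j}]=1+(e^{i\omega u_j}-1)=e^{i\omega u_j}$. Independence and Lemma 3.3 now give $\mathbb ER(\mathbf u)=F_k(\boldsymbol\theta+\mathbf u)$. For fixed $d$ the first two derivatives of $W$ are uniformly bounded, so we may differentiate under the expectation.

For the moments, let $\iota_j=2$ if $j\in\mathcal J$ and $\iota_j=1$ otherwise. Then

$$\mathbb E[\iota_jW_j^2]\le1+\tfrac1d+4dC_0^2u_j^2,\qquad \mathbb E[\iota_j(W_j')^2],\ \mathbb E[\iota_j(W_j'')^2]\le4dC_0^2 .$$

The product of the first bounds over any set of indices is at most $\exp(1+4dC_0^2r^2)=e^2$. Hence

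$$\mathbb E(\partial_iW)^2\le4e^2C_0^2d,\qquad\mathbb E\big[2^{|\mathcal J|}(\partial_i\partial_jW)^2\big]\le16e^2C_0^4d^2 .$$

Summing the first inequality over $i$ bounds $\mathbb E\|\nabla R\|^2$. Since $\partial_i\partial_jW=0$ for $j\notin\mathcal J$, Cauchy–Schwarz gives, for fixed $\mathbf v$,

$$\mathbb E\|\nabla^2W\,\mathbf v\|^2\le\mathbb E\Big[|\mathcal J|\sum_{i,j}(\partial_i\partial_jW)^2v_j^2\Big]\le16e^2C_0^4d^3\|\mathbf v\|^2 .$$

Integrating along the segment from $\mathbf u'$ to $\mathbf u$ proves the last bound, with $C_1=16e^2C_0^4$. □

### B.3 Cross-Entropy Losses

*Proof of Proposition 3.5.* Suppose an experiment succeeds with probability $q\ge q_0>0$. In $n$ independent repetitions, the statistic

$$\sum_{j\le n}j^{-1}\mathbf 1\{\text{the first }j\text{ repetitions fail}\}$$

is at most $1+\log n$ and has mean $\sum_{j\le n}(1-q)^j/j$. This mean converges geometrically to $-\log q$ in $C^1([q_0,1])$. In the binary case, $q=(1\pm af)/2$ is the success probability of a one-shot experiment. Taking $n=O(\log(1/\delta))$ settles that case.

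For softmax with $n_c$ classes, write the logits as $a_j=\mathbb EX_j$. Here $X_j$ is an affine function of one shot per observable, and $|X_j|\le H$ for a constant $H>0$. The loss equals

$$-a_y+H+\log n_c+\log q,\qquad q=\frac1{n_c}\sum_je^{a_j-H}\ge e^{-2H}.$$

Choose a class $j$ uniformly and draw $\nu\sim\mathrm{Poisson}(2H)$. Toss $\nu$ coins, each with head probability $(1+X_j/H)/2$ computed from fresh shots. All show heads with probability $q$.

Now declare failure whenever $\nu>n$. This changes $q$ by at most $e^{-n}$ in $C^1$ for large $n$, by the Poisson tail. Apply the first paragraph to this truncated experiment, and estimate $a_y$ by $X_y$. The resulting statistic uses $O(n^2)$ shots and has exponentially small $C^1$ error. □

## C ADDITIONAL DETAILS ON THE CONVERGENCE ANALYSIS

### C.1 Uniform Client-Sampling Error

*Proof of Lemma 3.8.* Let $\mathbf z_1,\dots,\mathbf z_K$ be vectors with sum zero. The variance formula for sampling without replacement (Anonymous, 2027, Lemma C.31) and independence of rounds give

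$$\mathbb E\Big\|\sum_k\widehat p_k\mathbf z_k\Big\|^2=\frac{c_m}w\cdot\frac1K\sum_k\|\mathbf z_k\|^2 .\tag{6}$$

The stacked function $K^{-1/2}(\nabla F_k-\nabla F)_{k\le K}$ is band-limited and has norm at most $\zeta$. By Lemma 3.3, so does each of its partial derivatives. Thus (6) shows that $\mathbf g=\nabla\widehat F-\nabla F$ satisfies

$$\mathbb E\|\partial_{j_1}\cdots\partial_{j_q}\mathbf g(\boldsymbol\theta)\|^2\le c_m\zeta^2/w$$

for all $q\ge0$ and all indices.

The function $\mathbf g$ is entire. Its Taylor series and Cauchy–Schwarz give

$$\sup_{\|\mathbf u\|\le r}\|\mathbf g(\boldsymbol\theta+\mathbf u)\|\le\sum_{q\ge0}\frac{r^q}{q!}\Big(\sum_{j_1,\dots,j_q}\|\partial_{j_1}\cdots\partial_{j_q}\mathbf g(\boldsymbol\theta)\|^2\Big)^{1/2}.$$

The inner sum has $d^q$ terms. By Minkowski's inequality, the right side has $L^2$ norm at most $e^{r\sqrt d}\zeta\sqrt{c_m/w}$. Finally, $r\sqrt d\le1$. □

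### C.2 Server Descent

*Proof of Lemma 3.9.* Condition on the earlier phases and on $\widehat p$. The drawn records are then i.i.d. and satisfy Lemma 3.4 with $\widehat F$ in place of $F_k$. Each is evaluated only at points of the ball that were determined before it was drawn. So $\mathbf v_i-\nabla\widehat F(\boldsymbol\theta+\mathbf u_i)$ is a martingale, and

$$\mathbb E\|\mathbf v_i-\nabla\widehat F(\boldsymbol\theta+\mathbf u_i)\|^2\le\frac{C_1d^2}{Ib}+(I-1)\frac{C_1d^3\rho^2}b\le\frac{2C_1d^2}{Ib}\le\Big(\frac\epsilon{32}\Big)^2 .$$

The middle step uses $\rho=r/I$ when $I>1$, and $r^2\le1/d$. Together with the hypothesis, this shows that $e_i=\|\mathbf v_i-\nabla F(\boldsymbol\theta+\mathbf u_i)\|$ satisfies $\mathbb Ee_i^2\le(\epsilon/16)^2$.

Smoothness gives, on every sample path,

$$F(\boldsymbol\theta+\mathbf u_{i+1})\le F(\boldsymbol\theta+\mathbf u_i)-\rho\|\mathbf v_i\|+\rho e_i+\beta\rho^2/2 .$$

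Let $\bar v$ be the average of $\|\mathbf v_i\|$ over all $PI$ steps, and let $\bar e$ be the root mean square of the $e_i$. Telescoping yields

$$\bar v\le\frac\Delta{PI\rho}+\frac{\beta\rho}2+\bar e\le\frac\epsilon8+\bar e .$$

At least half of the steps have $\|\mathbf v_i\|\le2\bar v$. Over those steps, the root mean square of $\|\nabla F\|$ is at most $2\bar v+\sqrt2\,\bar e\le\epsilon/4+4\bar e$. This has $L^2$ norm at most $\epsilon/2$. □

### C.3 Full and Partial Participation

*Proof of Theorems 3.10 and 3.11.* Couple the protocol with the unlimited-supply version in Lemma 3.9. The two agree unless some client's records run out.

Given the participants of a phase, the demand on client $k$ is dominated by $\mathrm{Bin}(N,\widehat p_k)$. A binomial variable $X$ satisfies $\mathbb P(X\ge x)\le2^{-x}$ for $x\ge6\mathbb EX$. Hence a phase runs out with probability at most $K2^{-S}$, provided that

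$$n_kS\ge\max\{S,6N\widehat p_k\}\quad\text{whenever }\widehat p_k>0 .\tag{7}$$

We use one of three choices.

- *Full participation.* Take $\widehat p=p$ and $w=\lceil6N\max_kp_k/S\rceil$. Then $\widehat F=F$ and (7) holds.
- *Averaging sampled clients.* Take $\widehat p_k=n_k/(mw)$ and $w=\lceil\max\{6N/(mS),(32e)^2c_m\zeta^2/\epsilon^2\}\rceil$. Then (7) holds, and Lemma 3.8 gives the hypothesis of Lemma 3.9.
- *Waiting for all clients.* Take $\widehat p_k=1/K$ and $w=\lceil\max\{12N/(mS),C\ell K/m\}\rceil$. Then $\widehat F=F$. Each $n_k$ is binomial with mean $\mu=mw/K\ge C\ell$. Except with probability $Ke^{-\mu/8}$, all $n_k$ are at least $\mu/2$, which implies (7).

By (2) and $\Delta\le2$, we have $P\le C\sqrt d/\epsilon$. If the constants multiplying $\ell$ are large, a union bound makes the probability of ever running out at most $\epsilon^2/(2d)$. Since $\|\nabla F\|^2\le d$, Lemma 3.9 gives

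$$\mathbb E\|\nabla F(\widehat{\boldsymbol\theta})\|^2\le\epsilon^2/4+\epsilon^2/2 .$$

The number of rounds is $Pw$. By (2), the first choice proves Theorem 3.10, and the cheaper of the other two proves Theorem 3.11. □

*Proof of Corollary 3.12.* Each readout has gradient norm $O(\sqrt d)$ by Lemma 3.3. Apply Proposition 3.5 with $\delta$ a sufficiently small multiple of $\epsilon/\sqrt d$. Every $\nabla F_k$ changes by at most $\epsilon/2$, so the heterogeneity grows by at most $\epsilon/2$. The gap grows by at most $2\delta$. Run the protocol on the approximating loss with accuracy $\epsilon/2$. Undoing the rescaling introduces only powers of $A$ and $\Lambda$, which are polylogarithmic. □

## D ADDITIONAL DETAILS ON THE LOWER BOUND

We construct Lipschitz functions of $n+1$ periodic variables and locate their possible stationary points. We then smooth them, realize them by a circuit, and show that those points cannot be found early.

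### D.1 Construction

Let $\mathbb T=\mathbb R/50\mathbb Z$, and let $|a|\in[0,25]$ denote distance to zero in $\mathbb T$. For $y\in\mathbb T^n$ define

$$\operatorname{md}(y)=\operatorname{median}_j|y_j|,\qquad y^*=y+(25,\dots,25),\qquad\psi(y)=\frac1{\sqrt n}\Big(\cos\frac{\pi y_j}{25},\sin\frac{\pi y_j}{25}\Big)_{j\le n}.$$

The median is 1-Lipschitz in the sup norm, and $\operatorname{md}(y^*)=25-\operatorname{md}(y)$. The unit vector $\psi(y)$ is 1-Lipschitz from the sup norm to the Euclidean norm, and $\psi(y^*)=-\psi(y)$. In this appendix, $[a]=\min\{1,\max\{0,a\}\}$.

**Random data.** Fix an integer $J\ge1$ and a noise level $\nu\ge1$. For $1\le i\le J$ and $k\le K$, independently draw $\xi_i$ uniformly from $\{-4,0,4\}^n$, $\eta_i$ uniformly from the cube $[-25,25]^n$, and $q_{ik}\sim\mathcal N(0,I_{2n})$. Set $\alpha_0=0$ and

$$\chi_i=\alpha_{i-1}+\xi_i,\qquad\alpha_i=\chi_i+\eta_i,\qquad g_{ik}=\psi(\chi_i)+\nu\Big(q_{ik}-\frac1K\sum_{k'}q_{ik'}\Big).$$

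Room $i$ has center $\alpha_{i-1}$ and exit $\chi_i$. The signposts $g_{ik}$ average exactly to $\psi(\chi_i)$.

**The clock variable.** Let $L=40(J+1)$ and $s\in\mathbb R/4L\mathbb Z$. Put

$$B(s)=\operatorname{dist}(s,4L\mathbb Z),\qquad D(s)=4+2B(s-L),\qquad\tau(s)=\operatorname{dist}(s,2L\mathbb Z).$$

The slope $B'=\pm1$ changes sign only where $\tau=0$. The slope $D'=\pm2$ changes sign only where $\tau=L$. Write $\tau=40i+t$ with $0\le i\le J$ and $0\le t\le40$, and call $i$ the *stage*.

**Rooms, corridors and signposts.** In stage 0, set

$$\phi=[2-\operatorname{md}(y)],\qquad\sigma_k=\tfrac18[3-t]\langle\psi(0),\psi(y)\rangle .$$

In stage $i\ge1$, let $U=\operatorname{md}(y-\alpha_{i-1})$ and $U'=\operatorname{md}\big(y-\chi_i-[\frac{t-14}{25}]\eta_i\big)$, and set

$$\phi=\max\Big\{\underbrace{\min\big\{[\min(2+t,8)-U],[11-t]\big\}}_{\text{room}},\ \underbrace{\mathbf 1_{t\ge7}\,[2-U']}_{\text{corridor}}\Big\},$$

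$$\sigma_k=\tfrac18\min\{[t-8],[13-t]\}\,[10-U]\,\big(1+\langle g_{ik},\psi(y)\rangle\big).$$

For $t\le14$ we have $|U-U'|\le4$. So for $5\le t\le10$ the room equals 1 wherever $U'<2$, and the indicator causes no discontinuity. The formulas also agree at stage boundaries. It follows that $\phi$ is 2-Lipschitz in the sup norm.

Finally, define

$$h_k(s,y)=B(s)+(D\phi+\sigma_k)(s,y)-(D\phi+\sigma_k)(s,y^*),\qquad h=\frac1K\sum_kh_k .$$

The function $h$ is obtained by replacing each $g_{ik}$ with $\psi(\chi_i)$. Its absolute value and its sup-norm Lipschitz constant are at most $CJ$.

### D.2 Location of Stationary Points

Let $\mathcal X$ be the set of $(s,y)$ with $\tau(s)\ge L-1$ and either $\operatorname{md}(y-\alpha_J)<2$ or $\operatorname{md}(y^*-\alpha_J)<2$.

**Lemma D.1.** *For each $x^0=(s^0,y^0)\notin\mathcal X$, there is a vector $v$ with $\|v\|_\infty\le3$ such that $\partial_vh\ge c/n$ almost everywhere on the cube $\mathcal Q=\{x:\|x-x^0\|_\infty\le0.1\}$.*

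*Proof.* All derivatives are understood almost everywhere. We use the fact that two Lipschitz functions have equal gradients almost everywhere on the set where they agree. Write $\tau^0,t^0$ for the clock values at $x^0$. There are two regimes.

- *Exit regime:* $i\ge1$ and $7.5\le t^0\le13.5$. On $\mathcal Q$, we have $U'=\operatorname{md}(y-\chi_i)$ and $\phi=\max\{\min\{[8-U],[11-t]\},[2-U']\}$.
- *Tube regime:* all other points. On $\mathcal Q$, we have $\phi=[\varrho(\tau)-\operatorname{md}(y-\gamma(\tau))]$, with $2\le\varrho\le8$ and $|\varrho'|+\|\gamma'\|_\infty\le1$. Signposts vanish except in stage 0.

Replacing $h(s,y)$ by $-h(s,y^*)$ only changes $B$ to $-B$, which does not affect the argument below. So we may assume $U(x^0)\le12.5$ in the exit regime and $\operatorname{md}(y^0-\gamma(\tau^0))\le12.5$ in the tube regime. The terms evaluated at $y^*$ then vanish on $\mathcal Q$, except for the stage-0 signpost.

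Let $z=\chi_i$ in the exit regime and $z=\gamma(\tau^0)$ in the tube regime. Put $X=\langle\psi(z),\psi(y)\rangle$. On $\mathcal Q$,

$$h=B+D\phi+\Omega,\qquad\Omega=\begin{cases}\frac18\min\{[t-8],[13-t]\}[10-U](1+X)&\text{in the exit regime},\\[2pt] \frac14[3-t]X&\text{in stage }0,\\[2pt] 0&\text{otherwise.}\end{cases}$$

In every case $|\partial_s\Omega|\le1/4$.

Define a direction $V$ in the $y$ variables. If $0.5\le|y_j^0-z_j|\le24.5$, let $V_j=\pm1$ point from $y_j^0$ toward $z_j$. Otherwise let $V_j=0$. Three facts hold on $\mathcal Q$.

1. The median $\operatorname{md}(y-\gamma(\tau))$ in the tube regime, and $U'$ in the exit regime, has $V$-derivative $-1$ wherever it lies between $0.7$ and $24.3$. Indeed, the signed coordinate difference attaining it is within $0.2$ of $y_j^0-z_j$.
2. In the exit regime, $\partial_VU=-1$ wherever $7\le U\le10$. A coordinate attaining $U$ lies on the same side of $\chi_{i,j}$ as of $\alpha_{i-1,j}$, at a distance between 3 and 14 from $\chi_{i,j}$.
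3. We have $\partial_VX=\frac\pi{25n}\sum_{V_j\ne0}\sin\frac{\pi|y_j-z_j|}{25}\ge0$. This is at least $c/n$ wherever $0.7\le\operatorname{md}(y-z)\le24.3$.

Since $1+X\ge0$, these facts give $\partial_V\phi\ge0$ and $\partial_V\Omega\ge0$. We now choose $v$.

*Case 1: the exit regime, with $\mathcal Q$ meeting $E=\{10<t<11,\ U<8,\ U'>1\}$.* Throughout $\mathcal Q$ we have $9.8<t<11.2$, $U<8.2$ and $0.8<U'<12.2$. Hence $\Omega=(1+X)/8$, and $v=V$ works by Fact 3.

*Case 2: $\tau^0<1$, with $\mathcal Q$ meeting $\{\phi=0\}$.* Throughout $\mathcal Q$ we have $1.8\le\operatorname{md}(y)\le12.6$ and $\Omega=X/4$. Again $v=V$ works.

*Case 3: all remaining points.* We take $v=3V\pm\mathbf e_s$. Where $0<\phi<1$, the active branch of $\phi$ is a radius minus a median, because the branch $11-t$ is active only in $E$. At such points $\partial_V\phi=1$ and $|\partial_s\phi|\le1$. Thus

$$\partial_Vh\ge D,\qquad|\partial_sh|\le1+2+D+\tfrac14\le2D,$$

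and either sign gives $\partial_vh\ge D\ge4$.

It remains to choose the sign for the sets $\{\phi=0\}$ and $\{\phi=1\}$, on which $\nabla\phi=0$. The cube cannot meet both, since $\phi$ varies by at most $0.4$ on it.

- If $\mathcal Q$ meets $\{\phi=0\}$, then $\tau^0\ge1$ and $B'$ is constant on $\mathcal Q$. Taking its sign gives $\partial_vh\ge1-\frac14$ on that set.
- Otherwise $\phi(x^0)>0$, and $x^0\notin\mathcal X$ forces $\tau^0<L-1$. Then $D'$ is constant on $\mathcal Q$. Taking its sign gives $\partial_vh\ge2-1-\frac14$ on $\{\phi=1\}$. □

### D.3 Smoothing and Circuit Realization

Let $Z\in\mathbb R^{n+1}$ have independent coordinates with density $\kappa(z)\propto(\sin(30z)/(30z))^{2n}$. The Fourier transform of $\kappa$ vanishes for $|\omega|>60n$. Since

$$\int_{|x|>3}x^{-2n}dx=\frac{2\cdot3^{1-2n}}{2n-1},\qquad\int\Big(\frac{\sin x}x\Big)^{2n}dx\ge\frac2{\sqrt n}\Big(1-\frac1{6n}\Big)^{2n}\ge\frac4{3\sqrt n},$$

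we have $\mathbb P(\|Z\|_\infty>0.1)\le(n+1)3^{-n}$.

Define $H_k(x)=\mathbb E_Zh_k(x+Z)$ and $H=K^{-1}\sum_kH_k$. For $x\notin\mathcal X$, the vector from Lemma D.1 satisfies $\partial_vH(x)\ge c/n-CJ(n+1)3^{-n}$. Therefore, if $n\ge C\log(2J)$, there is an absolute $c_1>0$ with

$$\|\nabla H(x)\|\ge c_1n^{-3/2}\qquad(x\notin\mathcal X).\tag{8}$$

Choose $n+1$ disjoint blocks of $\lfloor d/(n+1)\rfloor$ parameters. Let $x_a(\boldsymbol\theta)$ be the sum over block $a$, divided by $60n$. Composition with $x(\cdot)$ multiplies gradient norms by

$$\varkappa=\frac{\sqrt{\lfloor d/(n+1)\rfloor}}{60n}\asymp\frac{\sqrt d}{n^{3/2}} .$$

**Lemma D.2.** *Let $\lambda>0$ satisfy $\lambda\sup|h_k|\le1$ for all $k$. There is one circuit with $G_{\max}=1/2$ and a Pauli readout, and one example per client, such that the loss $\mathcal L=f$ gives $F_k(\boldsymbol\theta)=\lambda H_k(x(\boldsymbol\theta))$.*

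*Proof.* Fix a coordinate $a$, with period $\Pi$. The periodization of $\kappa$ is a nonnegative trigonometric polynomial of some degree $l_0$ with $2\pi l_0/\Pi\le60n$. By the Fejér–Riesz theorem, such a polynomial is a squared modulus. It therefore equals

$$\frac1\Pi\Big|\sum_{l=0}^{l_0}b_le^{2\pi ilz/\Pi}\Big|^2,\qquad\sum_l|b_l|^2=1 .$$

Prepare a register in the state $\sum_lb_l|l\rangle$, and let $\mathsf G_a=\frac{2\pi}\Pi\sum_l(l-l_0/2)|l\rangle\langle l|$. Give each parameter in block $a$ the generator $\mathsf G_a/(60n)$, whose norm is at most $1/2$. Unused parameters receive the zero generator.

Consider the POVM $|z\rangle\langle z|\,dz/\Pi$, where $|z\rangle=\sum_le^{-2\pi ilz/\Pi}|l\rangle$. After the gates, its outcome is distributed as $x_a(\boldsymbol\theta)+Z_a$ modulo $\Pi$. Integrating $\lambda h_k$ against the product of these POVMs gives a Hermitian $O_k$ with $\|O_k\|\le1$ and expectation $\lambda H_k(x(\boldsymbol\theta))$.

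The two-outcome measurement $(I\pm O_k)/2$ is implemented by a unitary followed by a Pauli-$Z$ measurement of an ancilla. Let the example of client $k$ encode the basis state $|k\rangle$ in a further register, using rotation angles $0$ and $\pi$. Controlling the final unitary on this register gives a single circuit for all clients. □

### D.4 Proof of Theorem 4.1

**Parameters.** Set

$$\lambda=\frac{2\epsilon n^{3/2}}{c_1\varkappa}\asymp\frac{\epsilon n^3}{\sqrt d},\quad J=\Big\lfloor\frac{c_2\Delta}\lambda\Big\rfloor,\quad\nu=\frac\zeta{\epsilon n^4},\quad M=\big\lfloor\min\{K/2,\nu^2\}\big\rfloor,\quad w=\Big\lceil\frac Mm\Big\rceil,$$

where $c_2$ is small enough that $\lambda\sup|h|\le\Delta/2$. The hypotheses give $1\le J\le\sqrt d/\epsilon$ and $M\ge1$. For small $c$, the right side of (5) is at most $Jw$. We may thus assume that the protocol runs exactly $Jw$ rounds.

**Validity of the instance.** Let $\mathcal V$ be the event that all $\|q_{ik}\|\le3\sqrt n$. Since $\mathbb Ee^{\|q_{ik}\|^2/4}=2^n$, we have $\mathbb P(\mathcal V^c)\le JKe^{-n}$. On $\mathcal V$, the absolute value and the Lipschitz constant of $h_k-h$ are at most $C\nu\sqrt n$. For large $n$, it follows that

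$$\lambda|h_k|\le\frac\Delta2+\frac{C\zeta}{\sqrt{dn}}\le1,\qquad\|\nabla F_k-\nabla F\|\le C\lambda\varkappa\nu\sqrt n\le\frac{C\zeta}{n^2}\le\zeta .$$

So Lemma D.2 yields an admissible instance on $\mathcal V$. By (8), $\|\nabla F(\boldsymbol\theta)\|\ge2\epsilon$ unless $x(\boldsymbol\theta)\in\mathcal X$.

**Shots as value queries.** A shot by client $k$ at $\boldsymbol\theta$ can be simulated exactly. Draw $Z$, query $h_k(x(\boldsymbol\theta)+Z)$, and return a random sign whose mean is $\lambda$ times the answer. Off $\mathcal V$, clip the mean so that the simulation remains defined. It suffices to analyze protocols in which each participant makes $S$ adaptive value queries to its own $h_k$.

**Hidden sets.** Define $h_k^{(i)}$ by deleting the corridor of stage $i$ and setting $\phi=\sigma_k=0$ in all later stages. Let $\mathcal H_{i-1}$ denote all random data of the stages before $i$. Then $h_k^{(i)}$ depends only on $\mathcal H_{i-1}$ and $g_{ik}$.

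Let $\mathcal B_i$ consist of the points $(s,y)$ at which $y$ or $y^*$ satisfies $U'<2$ in a stage $\ge i$, or $U<10$ in a stage $>i$. Outside $\mathcal B_i$ we have $h_k^{(i)}=h_k$. The set $\mathcal B_i$ depends only on the *geometry* $(\xi_l,\eta_l)_{l\le J}$. For every fixed $x$,

$$\mathbb P(x\in\mathcal B_i\mid\mathcal H_{i-1})\le4e^{-n/50}.\tag{9}$$

To see this, first let $x$ lie in stage $i$ and condition on $\eta_i$. An open arc of length 4 contains at most one of three points spaced 4 apart. So the coordinates independently lie at distance less than 2 from the corridor's center with probability at most $1/3$.

Next let $x$ lie in a later stage. Because of $\eta_i$, each relevant center is uniform on $\mathbb T^n$. The coordinates independently lie within distance 10 of it with probability $2/5$.

In both cases, a small median requires more than $n/2$ such coordinates. Hoeffding's inequality bounds this probability by $e^{-n/50}$. There are at most four events, which proves (9).

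**The truncated run.** Divide the rounds into $J$ epochs of $w$ rounds. In the *truncated run*, answer the queries of client $k$ in epoch $i$ using $h_k^{(i)}$. If every query of this run in epoch $i$ avoids $\mathcal B_i$, for all $i$, then induction on the queries shows that it coincides with the true run.

Fix the protocol's coins, the simulation's coins, the participation schedule and $\mathcal H_{i-1}$. Consider one query in epoch $i$ of the truncated run. It is a function of $\mathbf g=(g_{ik})_{k\in\mathcal M}$, where $\mathcal M$ consists of the querying client and the participants of the earlier rounds of this epoch. Hence

$$|\mathcal M|\le(w-1)m+1\le M .$$

Given the geometry, $\mathbf g$ is Gaussian with mean $\boldsymbol\mu=\mathbf 1\otimes\psi(\chi_i)$ and covariance $\Sigma=\nu^2(I-\mathbf 1\mathbf 1^\top/K)\otimes I_{2n}$. Let $\mathbb P_0$ keep the law of the geometry but draw $\mathbf g\sim\mathcal N(0,\Sigma)$ independently of it. The likelihood ratio satisfies

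$$\mathbb E_0\Big(\frac{d\mathbb P}{d\mathbb P_0}\Big)^2=\exp\big(\boldsymbol\mu^\top\Sigma^{-1}\boldsymbol\mu\big)=\exp\Big(\frac{|\mathcal M|}{\nu^2(1-|\mathcal M|/K)}\Big)\le e^2 .$$

Under $\mathbb P_0$ the query is independent of $\mathcal B_i$, so (9) applies. By Cauchy–Schwarz, under $\mathbb P$ the query lies in $\mathcal B_i$ with probability at most $6e^{-n/100}$. There are at most $JwmS\le2JKS$ queries in total.

**The output.** The truncated run never uses $\eta_J$. Its output is therefore independent of the uniform point $\alpha_J$. By the Hoeffding bound above, it maps into $\mathcal X$ with probability at most $2e^{-n/50}$.

Combining these estimates, the probability that $\mathcal V$ fails or that the true output maps into $\mathcal X$ is at most

$$JKe^{-n}+12JKSe^{-n/100}+2e^{-n/50}\le\tfrac12,$$

by the choice of $n$. Averaging over the random data gives an instance in $\mathcal V$ on which $\|\nabla F(\widehat{\boldsymbol\theta})\|\ge2\epsilon$ with probability at least $1/2$. □
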